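\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\pos}{pos}

\title{A Duality Proof of Exactness for Data-driven Policies\\ in Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program that is solved repeatedly with changing right-hand sides can be replaced by a policy trained on earlier solves. Sharma and Gangammanavar proposed a Piecewise Linear Difference-of-Convex (PLDC) policy with one piece per observed optimal basis. Their main theorem states that the training inequalities are feasible, and that the policy is exact on the convex hull of the right-hand sides sharing a basis. We prove it from one observation: the training inequalities are weak duality, written for two nearby cost vectors. No decomposition theorem is needed. When optimal solutions are not unique, ties must be broken consistently. We show that this is possible for every linear program, that the theorem is false without it, and that our proof covers every basis decomposition for which the theorem is true. We also prove finite termination of their sequential procedure by a counting argument, without their affine independence hypothesis.
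\end{abstract}

\section{Introduction}
This paper concerns a family of two-stage stochastic linear programs (2-SLPs), indexed by the first-stage right-hand side $b\in\RR^{m_1}$:
\begin{align}\label{eq:2slp}
\min~& c^\top x+\cQ(x)\\
\text{s.t.}~& x\in\cX(b):=\{x\in\RR^{d_x}\mid Ax=b,\ x\ge0\}.\notag
\end{align}
Here $A$ has full row rank and $\cQ$ is the expected recourse function. The case $\cQ=0$ is a linear program (LP) in standard form. A \emph{policy} maps $b$ to a decision, with the aim of reproducing the optimal solution $x^\star(b)$ without a new solve.

\citet{SG} group previously solved right-hand sides into cells according to their optimal bases. They fit each coordinate of $x^\star$ by a difference of two maxima of affine functions, with one affine function per cell in each maximum. Their main result (Theorem~2.2 there) asserts that such a fit exists and is exact on the convex hull of every cell. From it they derive that a sequential training procedure stops after finitely many rounds. We give short proofs of both theorems.

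\subsection{Relations to Difference-of-Convex Decompositions and Parametric Optimization}
The training inequalities go back to \citet[Propositions 2 and 3]{Siahkamari}, who allow one slope per data point and obtain a solution by adding and subtracting a large quadratic. The difficulty in \citet{SG} is that a whole cell must share one slope. Their proof starts from the Basis Decomposition Theorem of \citet{WW}. It then uses the construction of \citet{KS} to argue, in their Lemma~2.1, that $x^\star$ is a difference of convex functions that are affine on every cell. The folds in that construction run along entire hyperplanes and may cross other cells, and Example~\ref{ex:twist} below shows that the desired decomposition need not exist.

Known polyhedral theory offers a second route. The optimal bases for a generic cost vector form a regular triangulation \citep{ST,DRS}. On a regular complex, any continuous piecewise linear function becomes convex after adding a large multiple of a function that bends convexly across every wall. See \citet{BGH} for decompositions on such complexes, and \citet{NGOR} for convex liftings in control. This route requires the triangulation, the continuity of $x^\star$, and a passage from local to global convexity.

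We keep the idea of adding a large convex function, but need none of those three ingredients. We use the classical fact that a unique LP solution survives a small change of the costs \citep{Mangasarian,MM}, and we reprove the case we need. The second, easier half of our proof is the convex combination argument of \citet{SG}, freed from their lemma. For sequential discovery of optimal bases with a different stopping rule, see \citet{MRN}.

\subsection{Contributions}
\begin{enumerate}
\item In section~\ref{sec:exact}, we prove the main theorem using only LP duality and the finiteness of the set of vertices. The conclusion holds for every solution of the training inequalities, and degenerate bases are allowed.
\item The original statement leaves open which solution $x^\star(b)$ denotes when there are several, and its feasibility assertion is false for some choices. In section~\ref{sec:ties}, we show that our convention on ties excludes no LP, and that it is necessary as well as sufficient. The proof in section~\ref{sec:exact} does not depend on this discussion.
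\item In section~\ref{sec:2slp}, we obtain finite round convergence from the fact that the procedure never repeats a mistake. One argument serves both the L-Shaped and the Stochastic Decomposition (SD) versions, and it does not require recovering the optimal pieces.
\end{enumerate}

\subsection{A Motivating Example}
Three generators with unit costs $2$, $4$ and $6$ must meet a demand $b\ge0$. The first two have capacity $1$, and the third is unlimited. The optimal output of the second, $x_2^\star(b)=\min\{\max\{b-1,0\},1\}$, is neither convex nor concave. Now raise its unit cost from $4$ to $5$. The dispatch stays the same, so the optimal cost rises by exactly $x_2^\star(b)$:
\[
x_2^\star(b)=\underbrace{\max\{2b,\ 5b-3,\ 6b-5\}}_{\text{new optimal cost}}-\underbrace{\max\{2b,\ 4b-2,\ 6b-6\}}_{\text{old optimal cost}}.
\]
This is a PLDC policy with one piece per basis, and its slopes are dual prices. The general proof does the same thing, after scaling the costs so that a unit increase does not change the solution.

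\subsection{Notations and Background}
Superscripts index members of a collection, subscripts index coordinates, and $[n]=\{1,\dots,n\}$. We write $e^k$ for the $k$-th unit vector, $a^j$ for the $j$-th column of $A$, and $\pos(A)=\{Ax\mid x\ge0\}$. For a basis $B^\ell\subseteq[d_x]$, the linear map $P^\ell$ sends $b$ to the solution of $Ax=b$ that vanishes outside $B^\ell$. The basis is \emph{optimal} at $b$ if $P^\ell b\ge0$ and its reduced costs are nonnegative.

We use two textbook facts \citep[Chapters 2--4]{BT}. Suppose that $\cX(b)$ is nonempty and $g^\top x$ is bounded below on it. First, an optimal basis exists, so the minimum is attained at one of the finitely many vertices. Second, the minimum equals $\inner{y,b}$ for some $y$ with $A^\top y\le g$.

\section{Policy Design for Linear Programs}\label{sec:lp}
Let $\cQ=0$. The data are right-hand sides $b^1,\dots,b^n$, not necessarily distinct. Each $b^i$ is recorded with an optimal basis $B^{\ell(i)}$ and the solution $x^i=x^\star(b^i)=P^{\ell(i)}b^i$. For each of the $L$ bases that occur, let $I^\ell=\{i\mid\ell(i)=\ell\}$, define the \emph{cell} $\cC^\ell=\{b^i\mid i\in I^\ell\}$, and fix an index $j_\ell\in I^\ell$. The PLDC policy of \citet{SG} is
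\begin{equation}\label{eq:policy}
\phi_k(b)=\max_{\ell\in[L]}\Big(\inner{u_k^\ell,b-b^{j_\ell}}+x_k^{j_\ell}+z_k^{j_\ell}\Big)
-\max_{\ell\in[L]}\Big(\inner{v_k^\ell,b-b^{j_\ell}}+z_k^{j_\ell}\Big).
\end{equation}
Its parameters must satisfy, for all $i,j\in[n]$ and $k\in[d_x]$,
\begin{subequations}\label{eq:train}
\begin{align}
\inner{u_k^{\ell(j)},b^i-b^j}+x_k^j+z_k^j&\le x_k^i+z_k^i,\label{eq:u}\\
\inner{v_k^{\ell(j)},b^i-b^j}+z_k^j&\le z_k^i.\label{eq:v}
\end{align}
\end{subequations}

\subsection{Exactness of the Data-driven Policy}\label{sec:exact}
For $b\in\Conv(\cC^\ell)$, the vector $P^\ell b$ is nonnegative and hence optimal. We fix the meaning of $x^\star$ by the following convention on ties.
\begin{enumerate}
\item[(T)] There is a vector $w$ such that, for all $\ell\in[L]$ and $b\in\Conv(\cC^\ell)$, the solution $x^\star(b)=P^\ell b$ is the only minimizer of $w^\top x$ over $\cX(b)$.
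\end{enumerate}
If the optimal solutions at these right-hand sides are unique, (T) holds automatically with $w=c$. Otherwise, lexicographic tie-breaking ensures it (Proposition~\ref{prop:ties}).

\begin{theorem}\label{thm:main}
Let data be given for any LP in standard form, with ties, if there are any, broken as in \textup{(T)}. Then \eqref{eq:train} has a solution, and the policy \eqref{eq:policy} built from any solution satisfies
\[
\phi(b)=x^\star(b)\quad\text{for all } b\in\Conv(\cC^\ell),\ \ell\in[L].
\]
\end{theorem}

\begin{proof}
Fix $k$. Both \eqref{eq:u} and \eqref{eq:v} have the form
\begin{equation}\label{eq:common}
\inner{y^{\ell(j)},b^i-b^j}+h^j\le h^i\quad\text{for all } i,j\in[n],
\end{equation}
with $h^i=x^i_k+z^i_k$ and $h^i=z^i_k$, respectively.

\textbf{Feasibility:} Let $\bar b^\ell$ and $\bar x^\ell=P^\ell\bar b^\ell$ be the averages of $b^i$ and $x^i$ over $I^\ell$. By (T), we can choose $M>0$ such that $Mw^\top(x-\bar x^\ell)\ge\bar x_k^\ell$ for every $\ell$ and each of the finitely many vertices $x\ne\bar x^\ell$ of $\cX(\bar b^\ell)$. Let $g$ be either $Mw+e^k$ or $Mw$. Since $x_k\ge0$ on $\cX(\bar b^\ell)$, the cost $g^\top x$ is bounded below there, and no vertex is cheaper than $\bar x^\ell$. Duality therefore gives $y^\ell$ with $A^\top y^\ell\le g$ and $\inner{y^\ell,\bar b^\ell}=g^\top\bar x^\ell$. The gaps
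\[
g^\top x^i-\inner{y^\ell,b^i}=(g-A^\top y^\ell)^\top x^i
\]
are nonnegative for all $i$. Their average over $I^\ell$ is zero, so they vanish on $I^\ell$. For $\ell=\ell(j)$, the gap at $j$ is thus at most the gap at $i$, which is \eqref{eq:common} with $h^i=g^\top x^i$. Setting $z_k^i=Mw^\top x^i$, the two choices of $g$ give \eqref{eq:u} and \eqref{eq:v}.

\textbf{Exactness:} Take any solution of \eqref{eq:common}. The corresponding maximum in \eqref{eq:policy} is $\psi=\max_\ell\psi^\ell$, where $\psi^\ell(b)=\inner{y^\ell,b-b^{j_\ell}}+h^{j_\ell}$. The pair $(i,j_\ell)$ in \eqref{eq:common} gives $\psi^\ell(b^i)\le h^i$ for all $i$. For $i\in I^\ell$, the reversed pair gives equality. Hence, at a convex combination $b=\sum_{i\in I^\ell}\lambda_ib^i$, every piece is at most $\sum_i\lambda_ih^i$ and the $\ell$-th attains this value:
\begin{equation}\label{eq:hull}
\psi(b)=\psi^\ell(b)=\sum_{i\in I^\ell}\lambda_ih^i.
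\end{equation}
Subtracting the two maxima yields $\phi_k(b)=\sum_i\lambda_ix_k^i=(P^\ell b)_k=x_k^\star(b)$.
\end{proof}

We record two features of the proof for later use.
\begin{enumerate}
\item Feasibility uses only that $x^i\in\cX(b^i)$ and that each average $\bar x^\ell$ is the only minimizer of $w^\top x$ over $\cX(\bar b^\ell)$.
\item Identity \eqref{eq:hull} uses only \eqref{eq:train}. For any data and any grouping into cells, every solution of \eqref{eq:train} gives $\phi(b^i)=x^i$. For cells formed from optimal bases, it gives the optimal solution $P^\ell b$ on $\Conv(\cC^\ell)$, however ties were broken.
\end{enumerate}

\subsection{The Role of Ties}\label{sec:ties}
Some convention is unavoidable. Consider $\min\{x_1+x_2\mid x_1+x_2=b,\ x\ge0\}$, with the basis $\{1\}$ recorded at $b=1,3$ and the basis $\{2\}$ at $b=2$. By \eqref{eq:hull}, a solution of \eqref{eq:train} would give both $\phi(2)=(2,0)$ and $\phi(2)=(0,2)$.

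The proof in \citet{SG} avoids such data by taking $x^\star$ from a \emph{basis decomposition}. By this we mean a finite family of bases $B^\ell$ with nonnegative reduced costs, whose cones $\{b\mid P^\ell b\ge0\}$ cover $\pos(A)$, and whose maps $P^\ell$ agree where the cones meet. It defines $x^\star(b)=P^\ell b$ on the $\ell$-th cone. Data are \emph{drawn from} the decomposition if all recorded bases belong to it. The next result shows that (T) gives nothing away in this setting.

\begin{proposition}\label{prop:ties}
Consider a standard-form LP that has an optimal solution for some $b$.
\begin{enumerate}
\item It has a basis decomposition such that all data drawn from it satisfy \textup{(T)}. One may take $w=c+(\delta,\delta^2,\dots,\delta^{d_x})$ for a small $\delta>0$.
\item For any basis decomposition, \eqref{eq:train} is feasible for all data drawn from it if and only if all such data satisfy \textup{(T)}.
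\end{enumerate}
\end{proposition}

The first part is the classical lexicographic perturbation \citep{DOW}, applied to the costs. For the second, we read off $w$ from a solution of \eqref{eq:train}. Appendix~\ref{app:ties} has the details. Decompositions that violate (T) do exist, as the standard nonregular triangulation of two nested triangles \citep{DRS} shows.

\begin{example}\label{ex:twist}
Let $c=0$ and
\[
A=\begin{pmatrix}4&0&0&2&1&1\\0&4&0&1&2&1\\0&0&4&1&1&2\end{pmatrix}.
\]
The columns form two nested triangles in the plane $b_1+b_2+b_3=4$. Cut the three trapezoids between them along the diagonals $a^2a^4$, $a^3a^5$ and $a^1a^6$. The resulting triangles $124$, $245$, $235$, $356$, $136$, $146$, $456$ form a basis decomposition, with $x^\star(a^j)=e^j$. Take the cells $\{a^2,a^4\}$, $\{a^3,a^5\}$, $\{a^1,a^6\}$, with bases $124$, $235$, $136$, and note that
\[
a^2+4a^4=a^1+4a^5,\qquad a^3+4a^5=a^2+4a^6,\qquad a^1+4a^6=a^3+4a^4.
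\]
Suppose that \eqref{eq:train} has a solution. Each maximum $\psi$ in \eqref{eq:policy} is convex, and it is affine on the three diagonals by \eqref{eq:hull}. Evaluating it at one fifth of each vector above, and writing $h^j=\psi(a^j)$, we get
\[
h^2+4h^4\le h^1+4h^5,\qquad h^3+4h^5\le h^2+4h^6,\qquad h^1+4h^6\le h^3+4h^4.
\]
The left and right sides have the same sum, so all three are equalities. Subtracting the first equality for the two maxima in each coordinate gives $e^2+4e^4=e^1+4e^5$, which is false. Thus \eqref{eq:train} is infeasible, although $x^\star$ is continuous and piecewise linear.
\end{example}

\section{PLDC Policies for Two-Stage Problems}\label{sec:2slp}
We return to \eqref{eq:2slp} under the standing assumptions of \citet{SG}: compact first-stage feasible sets, finitely many scenarios, and fixed recourse with finite value at every feasible $x$. The function $\cQ$ is then polyhedral. Right-hand sides follow a distribution $\QQ$ on a compact set $\cB$. As in their analysis, the solver, whether L-Shaped or SD, is taken to return $x^\star(b)$ when called at $b$. Errors from stopping the solver early are not modeled.

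\subsection{Policy Design using a Consolidated Master Problem}
The data are now pairs $(x^i,\eta^i)$ with $\eta^i=\cQ(x^i)$. A cell collects the pairs that share an optimal basis of the \emph{consolidated master problem}. This is the relaxation of
\begin{equation}\label{eq:epi}
\min\{c^\top x+\eta\mid x\in\cX(b),\ \eta\ge\cQ(x)\}
\end{equation}
that keeps only the cuts collected so far. The cut intercepts do not depend on $b$ and cancel in differences of right-hand sides. So the policy is again given by \eqref{eq:policy} and \eqref{eq:train}, with one more coordinate for $\eta$.

The proof of Theorem~\ref{thm:main} carries over. A convex combination of the pairs in a cell is optimal for the master problem. It is feasible for \eqref{eq:epi} because $\cQ$ is convex, so it is optimal for \eqref{eq:epi}. Write \eqref{eq:epi} in standard form, shifting $\eta$ by a constant to make it nonnegative. If first-stage solutions are unique, each cell average is the only optimum of this LP, which is all that feasibility required. If there are ties, first perturb the costs of this LP as in Proposition~\ref{prop:ties}. After eliminating surplus variables and rescaling, this amounts to a fixed perturbation of $c$.

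For SD, the out-of-sample average over $N$ scenarios plays the role of $\cQ$. The same reasoning applies whenever the recorded pairs are optimal basic solutions of the master problem, as the construction of the cells presupposes.

\subsection{Sequential Procedure and Its Termination}
Round $t$ starts with a policy $\phi^t$ built from a solution of \eqref{eq:train} for the current data. Let $\hat x^t$ be its $x$-part. The round draws $n_t$ independent right-hand sides from $\QQ$, where $n_{t+1}\ge\varrho n_t$ for a fixed $\varrho>1$. At each draw $b$, the decision $\hat x^t(b)$ is tested for feasibility and, if feasible, for optimality. The optimality test is a tolerance on the objective gap for L-Shaped, and a paired $t$-test against $x^\star(b)$ for SD. All of these tests accept when $\hat x^t(b)=x^\star(b)$. A draw \emph{fails} if a test rejects it, and failed draws are added to the data permanently.

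Let $R_t$ be the fraction of draws found infeasible and $m_t=(1-R_t)n_t$ the number found feasible. Let $p_t$ be the fraction of the latter that the optimality test rejects. The procedure stops when
\begin{equation}\label{eq:stop}
R_t+\kappa/\sqrt{n_t}\le\rho\qquad\text{and}\qquad p_t+\kappa'/\sqrt{m_t}\le\epsilon,
\end{equation}
where $\rho,\epsilon>0$ and the constants $\kappa,\kappa'$ come from the confidence levels. The first rounds at which the two conditions hold are denoted by $T_{\cX}(\rho)$ and $T_f(\epsilon)$.

\begin{theorem}[Finite Round Convergence]\label{thm:finite}
Let $\phi^t$ be the policy at round $t$, with either L-Shaped or SD as the solver. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\QQ(\{b\})>0$ for $\QQ$-almost every $b$.
\item[(b)] $\QQ$ is arbitrary, $\cB$ is covered by finitely many polyhedra on each of which $x^\star$ is affine, and there is a fixed bound on the number of cells.
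\end{enumerate}
Then the procedure stops with probability one. In particular,
\[
\PP(T_{\cX}(\rho)<\infty)=\PP(T_f(\epsilon)<\infty)=1.
\]
\end{theorem}

The reason is that the policy interpolates its data, so a right-hand side can fail in at most one round. Under (a), finitely many right-hand sides carry nearly all of the probability, and they eventually stop failing. The full proof is in Appendix~\ref{app:finite}.

\begin{remark}
\citet{SG} assume both (a) and a decomposition into finitely many cells, so case (a) already contains their theorem. Case (b) is included to cover continuous distributions as well. They further assume $m_1+1$ affinely independent points in every cell, which is impossible when only some coordinates of $b$ vary. We do not need this. Nor does the sample size $N$ matter for termination, once the policies $\phi^t$ are defined.
\end{remark}

\section{Conclusion}
Each coordinate of a unique LP solution is the difference of two optimal values, and optimal dual solutions supply the slopes of a PLDC policy. This proves the main theorem of \citet{SG} without decomposing either the parameter space or the solution map. It also identifies the tie-breaking that the theorem requires. Termination of the sequential procedure then follows from interpolation and a law of large numbers.

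\appendix
\section*{Appendix: Omitted Proofs}

\section{Proof of Proposition \ref{prop:ties}}\label{app:ties}
For a basis $B^\ell$, the reduced cost of column $j$ under $w$ is $w^\top(e^j-P^\ell a^j)$. Every $x\in\cX(b)$ satisfies
\[
w^\top x-w^\top P^\ell b=\sum_{j\notin B^\ell}x_j\,w^\top(e^j-P^\ell a^j).
\]
So if all nonbasic reduced costs are positive, then $P^\ell b$ is the only minimizer of $w^\top x$ whenever $P^\ell b\ge0$.

\textbf{Proof of part 1.} For $w=c+(\delta,\dots,\delta^{d_x})$, the reduced cost of a nonbasic column $j$ is a polynomial in $\delta$. Its coefficient of $\delta^j$ is $1$, and its constant term is the reduced cost under $c$. Choose $\delta>0$ so small that these finitely many polynomials are all nonzero at $\delta$, and negative whenever their constant term is negative.

Take all bases with nonnegative reduced costs under $w$. Their nonbasic reduced costs are positive under $w$ and nonnegative under $c$. The LP with cost $c$ is dual feasible and $w\ge c$, so the LP with cost $w$ has an optimal basis at every $b\in\pos(A)$. Hence the cones cover $\pos(A)$. Uniqueness of the minimizer gives both the agreement of the maps $P^\ell$ on overlaps and (T).

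\textbf{Proof of part 2.} Sufficiency is Theorem~\ref{thm:main}. For necessity, give each basis of the decomposition the cell $\cC^\ell=\{0\}\cup\{a^j\mid j\in B^\ell\}$, and take a solution of \eqref{eq:train}. Let $\Psi$ be the sum of all $2d_x$ maxima in \eqref{eq:policy}, and let $\Psi^\ell$ be the sum of their $\ell$-th pieces. Then $\Psi^\ell\le\Psi$, with equality on $\cC^\ell$ by \eqref{eq:hull}. In particular, $\Psi^\ell(b)=\Psi(0)+\inner{\pi^\ell,b}$ for some $\pi^\ell$. Define
\[
w_j=\begin{cases}\Psi(a^j)-\Psi(0)&\text{if } j\in\bigcup_\ell B^\ell,\\ \Psi(a^j)-\Psi(0)+1&\text{otherwise.}\end{cases}
\]
The numbers $w_j-\inner{\pi^\ell,a^j}$ are nonnegative. They vanish for $j\in B^\ell$, so they are the reduced costs of $B^\ell$ under $w$.

Suppose that the $j$-th one is zero. Then $j$ belongs to some basis of the decomposition, so $\phi(a^j)=e^j$. Moreover $\Psi(a^j)=\Psi^\ell(a^j)$, so every maximum is attained at $a^j$ by its $\ell$-th piece. The differences of the $\ell$-th pieces form an affine map that agrees with $P^\ell$ on the $m_1+1$ affinely independent points of $\cC^\ell$, and therefore everywhere. Thus $e^j=\phi(a^j)=P^\ell a^j$, which forces $j\in B^\ell$. All nonbasic reduced costs are therefore positive, and this $w$ satisfies (T) for all data drawn from the decomposition. \qed

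\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
Draw all batches in advance, and let $\QQ_t$ be the empirical distribution of batch $t$. Consider the event that the procedure never stops, and let $F_t$ be the fraction of draws that fail in round $t$. When $F_t<1$, we have
\[
R_t\le F_t,\qquad p_t=\frac{F_t-R_t}{1-R_t}\le F_t,\qquad m_t\ge(1-F_t)n_t.
\]
Since $n_t\to\infty$, the equality $\liminf_tF_t=0$ would force \eqref{eq:stop} in some round. It therefore suffices to show, for each integer $K\ge1$, that $\liminf_tF_t\le1/K$ almost surely on this event. A failed draw joins the data, so \eqref{eq:hull} gives
\begin{equation}\label{eq:once}
b\text{ fails in round }t\quad\Longrightarrow\quad\hat x^s(b)=x^\star(b)\ \text{ for all } s>t.
\end{equation}

\textbf{Proof under (a).} Choose a finite set $S$ with $\QQ(S)>1-1/K$. The variances of $\QQ_t(S)$ are at most $1/(4n_t)$ and hence summable, so $\QQ_t(S)\to\QQ(S)$ almost surely. By \eqref{eq:once}, at most $|S|$ rounds contain a failed draw from $S$. For all large $t$, we thus have $F_t\le1-\QQ_t(S)<1/K$.

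\textbf{Proof under (b).} Define
\[
E_t=\{b\in\cB\mid\hat x^t(b)\ne x^\star(b)\},\qquad D_t=E_t\setminus(E_{t+1}\cup\dots\cup E_{t+K}).
\]
By \eqref{eq:once}, the failed draws of round $t$ lie in $D_t$, so $F_t\le\QQ_t(D_t)$. Any $K$ consecutive sets $D_t$ are pairwise disjoint, so $\QQ(D_t)\le1/K$ infinitely often. It remains to show that $\QQ_t(D_t)-\QQ(D_t)\to0$.

Membership of $b\in\cB$ in $E_t$ is decided by a bounded number of affine inequalities. They locate $b$ among the polyhedra, identify the largest piece in each maximum, and compare differences of pieces with the pieces of $x^\star$. Hence, for a fixed $r$, every $D_t$ lies in the class $\mathcal D$ of Boolean combinations of $r$ half-spaces, restricted to $\cB$.

Half-spaces in $\RR^{m_1}$ cut out at most $(n+1)^{m_1+1}$ subsets of any $n$ points \citep[Chapter 13]{DGL}. So $\mathcal D$ cuts out at most $\sigma(n)=2^{2^r}(n+1)^{r(m_1+1)}$ subsets. The Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL} then states that, for every $\delta>0$,
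\[
\PP\Big(\sup_{D\in\mathcal D}|\QQ_t(D)-\QQ(D)|>\delta\Big)\le8\,\sigma(n_t)\exp(-n_t\delta^2/32).
\]
The right side is summable in $t$, so the supremum tends to zero almost surely by the Borel--Cantelli lemma. The bound is uniform over $\mathcal D$, so it applies to the random sets $D_t$. \qed

\end{document}
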